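# Self-Play Theorem Proving in Polynomial Time from In-Distribution Learning Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play trains a theorem prover on conjectures that the system poses and proves for itself. Chen and Li [CL26] showed that such a system learns exponentially many theorems, provided that provers generalize out of distribution along the edges of a well-connected theorem graph. Their guarantee does not reach any specified theorem, and they left open how to analyze conjecturers that adapt to the prover or combine several theorems.

We show that in-distribution learning alone suffices to reach a specified theorem. Let the target be $\forall x\in\{0,1\}^n\,\varphi(x)$, where each of the $2^n$ instances is easy to check. Suppose that a trainer, given $m$ solved special cases of the target from any distribution, returns a prover with average success rate $\gamma>0$ on that distribution. Its errors may be placed adversarially. We give a prover–conjecturer system that starts with no training data and finds a proof of the target, or a counterexample, using $\mathrm{poly}(n,m,1/\gamma)$ calls to its components. The conjectures are restrictions of the target along random quadratic maps, and the main technical result is that errors on these conjectures cannot compound.

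As consequences, self-play can complete derivations of exponential size and depth, and finding a proof of the target is polynomial-time equivalent to supervised learning of proofs of its special cases. We also show that nearly $n$ rounds of training are necessary.

## 1 Introduction

Self-play theorem provers alternate between a conjecturer, which proposes statements at the edge of the prover's ability, and a prover, which is retrained on the proofs it finds [DM25]. Recent systems direct the conjecturer toward unsolved targets [BWD+26]. The hope is that modest improvements, repeated many times, will lead to theorems far beyond the reach of search.

Chen and Li [CL26] gave a framework for studying this loop. Their central primitive is a trainer that generalizes *in distribution*: given proofs of random theorems from a distribution, it returns a prover that succeeds on most of that distribution. They add two structural assumptions. Every prover has similar success rates on adjacent theorems of a graph, and this graph satisfies a strong isoperimetric inequality. They conclude that the number of provable theorems grows exponentially.

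The first structural assumption supplies out-of-distribution generalization, which is what one would like to explain. The conclusion counts theorems, so it allows the prover to miss every theorem of interest. We therefore ask:

> Can a trainer that only generalizes in distribution be bootstrapped, at polynomial cost, into a proof of a given theorem whose known derivation is exponentially large?

The obstacle is that errors compound. A conclusion needs all of its premises, so the failure rate can double at each level of a derivation. In the closest earlier work on compositional curricula, controlling this effect over $T$ steps costs $2^{\tilde O(\sqrt{\log T})}$ queries to a teacher [RHD+26b].

We answer the question positively for theorems that can be checked case by case. The cost is polylogarithmic in the number of cases, and there is no teacher. The gain comes from the freedom of a conjecturer to invent subproblems that do not occur in the obvious decomposition.

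### 1.1 Technical Overview

**Theorem Hypergraph.** Identify $\{0,1\}$ with the field $\mathbb F=\mathbb F_2$. For a map $P:\mathbb F^k\to\mathbb F^n$ of degree at most two, consider the statement
$$[P]:\qquad \forall y\in\mathbb F^k\ \ \varphi(P(y)).$$
We call it a *special case* at level $k$. It has a short description and covers up to $2^k$ instances. Level $0$ consists of single instances, and $[\mathrm{id}]$ is the target. Cutting $\mathbb F^k$ into two parallel hyperplanes derives $[P]$ from two special cases at level $k-1$. These inferences are the hyperedges.

**A Conjecturing Algorithm.** The system climbs the levels in order. At level $k$, the conjecturer draws random special cases and keeps those that the current provers miss. It splits each one at random and passes the halves to the provers one level down, splitting again wherever they fail. The assembled proofs become the next training set.

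**Theorem 1.1** (Theorem 4.1, Informal). *Suppose that single instances of $\varphi$ can be proved or refuted, and that $m$ solved examples suffice to learn any distribution of special cases to average success rate $\gamma$. Then self-play finds a proof of $\forall x\,\varphi(x)$ or a counterexample, using $O(n^2\log n/\gamma)$ training runs and $\mathrm{poly}(n,m,1/\gamma)$ calls to the provers.*

**Why Errors Do Not Compound.** Suppose the provers at every level fail with probability $\eta$. For ordinary case splitting, which fixes the bits of $x$ in order, this is of little use. The provers might fail on exactly the statements whose first $\log_2(1/\eta)$ bits are fixed to zero. Both halves of such a statement fail again, so the expected cost of producing one training example at level $k$ is at least $\eta2^k$.

Random quadratic maps behave differently. Fourier analysis separates the cost of the recursion into three parts.

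- The constant part doubles at each split, but is then suppressed by the small failure rate.
- The part caused by individual instances $P(y)$ stays small. Each instance belongs to only one half of a split, so it accounts for a path of failures rather than a tree.
- Everything else is contracted in $L^2$ by a factor of two, which cancels the branching.

**Theorem 1.2** (Theorem 4.2, Informal). *If the provers at each of $K$ levels fail with probability at most $1/(32(K+1)^3)$, then a random special case is solved with at most two splits in expectation, wherever the failures lie.*

The paper makes three contributions.

1. It gives an adaptive, compositional self-play algorithm that reaches a specified target at polynomial cost. No out-of-distribution or connectivity assumption is used (Theorems 4.1 and 4.2).
2. It extends this guarantee to derivations of arbitrary depth (Corollary 5.1), and shows that the training assumption is necessary as well as sufficient for efficient proof search (Corollary 5.2).
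3. It proves that every polynomial-cost black-box algorithm needs $\Omega(n/\log n)$ training runs (Proposition 5.3).

## 2 Related Work

**Theoretical Analyses of Self-Play.** We take the notions of prover, success rate and trainer from [CL26]. Their conclusion raises adaptivity, composition and theorem hypergraphs as open directions. Jiang [Jia26] studies how much training error local curricula can tolerate in the same graph model. Both papers measure the size of the knowledge set and assume that success rates vary slowly along edges.

**Autocurricula.** Rajaraman et al. [RHD+26a] use a verifier to concentrate training on the current model's failures. Our loop within a level uses the same idea, which goes back to boosting by filtering [Sch90]. Their sequel [RHD+26b] learns $T$-step computations with $2^{\tilde O(\sqrt{\log T})}$ teacher queries by recursively cutting them into intervals. The two models are formally different, since their subproblems are pieces of a computation and ours are quantified statements. We do not improve their bound within their model.

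**Bootstrapping in Complexity Theory.** Learning a problem level by level, with each level labeling examples for the next, is the method of Impagliazzo and Wigderson [IW01] and Trevisan and Vadhan [TV07]. They remove errors by random self-reducibility, which requires learning a special algebraic function such as the permanent. Our trainer only sees special cases of the given theorem. Pich and Santhanam [PS22] relate proof search to learning Boolean circuits, under provability hypotheses on the proof system. Corollary 5.2 concerns learning the proofs themselves.

**Techniques.** Random algebraic restrictions of a search space are familiar from [VV86]. Bounding a Fourier level through a fourth moment and bounded conditional means follows the approach of global hypercontractivity [KMS18, KLLM24]. We need only an elementary case, which we prove. The linear-algebra step in Lemma 3.2 is the idea used to solve underdetermined quadratic systems in [KPG99]. To our knowledge, Theorem 4.2 and the resulting reduction are new.

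## 3 Preliminaries

**Notation.** Fix $n\ge2$ and a predicate $\varphi$ on $\mathbb F^n$ in a formal language. A sound verifier checks proofs. A prover $f$ is a randomized map from statements to strings, and $\operatorname{succ}(s,f)$ is the probability that it outputs a correct proof of $s$. Every call to a prover uses fresh randomness.

**Quadratic Maps.** Let $Q_k$ be the vector space of maps $\mathbb F^k\to\mathbb F^n$ whose coordinates are polynomials of degree at most two. Thus $Q_0=\mathbb F^n$. Expectations, inner products and norms of real functions on $Q_k$ refer to the uniform distribution.

Let $I_k$ be the set of injective affine maps $\mathbb F^k\to\mathbb F^{k+1}$. The image of $\iota\in I_k$ is the zero set of a unique nonconstant affine function $\ell_\iota$. If $\iota$ is uniform, then $\ell_\iota$ is uniform among the $2^{k+2}-2$ such functions. For $h:Q_k\to\mathbb R$, define $Dh:Q_{k+1}\to\mathbb R$ by
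$$(Dh)(P)=\mathbb E_{\iota\in I_k}\,h(P\circ\iota).$$

The next two lemmas are proved in Appendix D.

**Lemma 3.1** (Independence).

*(a) Let $P\in Q_{k+1}$ be uniform and fix $\iota\in I_k$. Then $P\circ\iota$ is uniform in $Q_k$. For each $y$ outside the image of $\iota$, it is independent of $P(y)$.*

*(b) The values of a uniform $P\in Q_k$ at any four or fewer distinct points are independent and uniform.*

**Lemma 3.2** (Recovering the Target). *There is a polynomial-time algorithm that, for more than a quarter of all $P\in Q_{n^2}$, finds an affine map $\rho:\mathbb F^n\to\mathbb F^{n^2}$ with $P\circ\rho=\mathrm{id}$.*

## 4 Framework and a Polynomial-Cost Algorithm

### 4.1 Primitive Assumptions

The first assumption says that single instances are easy.

**Assumption 1** (Cold Start). A procedure $\mathrm{Base}$, on input $x\in\mathbb F^n$, returns either a proof of $\varphi(x)$ or the symbol $\bot$.

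If $\varphi$ is a Boolean circuit, $\mathrm{Base}$ can evaluate it, and $\bot$ means that $x$ is a counterexample. In general $\mathrm{Base}$ is a black box that may use a different argument for every $x$. It need not come with any proof that it always succeeds.

**Assumption 2** (Training). There are $\gamma\in(0,1]$, a function $m(\cdot)$ and a trainer with the following property. Let $\Lambda$ be any distribution over pairs consisting of a special case of $\varphi$ and a correct proof of it. For every $\delta\in(0,1)$, given $m(\delta)$ independent samples from $\Lambda$, the trainer returns with probability at least $1-\delta$ a prover $f$ such that
$$\mathbb E_{(s,\pi)\sim\Lambda}\operatorname{succ}(s,f)\ge\gamma .$$

Assumption 2 of [CL26] gives success rate at least $p$ on a $1-\epsilon$ fraction of any distribution of theorems with known proofs. It therefore implies ours, with $\gamma=p(1-\epsilon)$, for any single choice of $\epsilon<1$. We use the assumption only on special cases of one target. The expressivity this requires is modest: if the target has a short proof, then one prover handles every special case by giving that proof and specializing it.

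**Assumption 3** (Inference Rules). Two polynomial-time operations on proofs are available.

- *Join.* Let $P\in Q_{k+1}$, let $\alpha$ be an affine bijection of $\mathbb F^{k+1}$, and put $P_b(z)=P(\alpha(z,b))$ for $b\in\mathbb F$. Proofs of $[P_0]$ and $[P_1]$ yield a proof of $[P]$.
- *Substitute.* If $P$, $\rho$ and $P\circ\rho$ have degree at most two, a proof of $[P]$ yields a proof of $[P\circ\rho]$.

The length of the output is at most the total length of the input proofs plus a polynomial in the lengths of the statements.

These are ordinary case analysis and instantiation. Their side conditions are identities between polynomials of bounded degree, which can be checked by expansion. Assumption 3 is thus a property of the formal system and places no condition on the trained provers.

### 4.2 Conjecturing Algorithm

Set
$$K=n^2,\qquad \eta=\frac1{32(K+1)^3},\qquad J=\Big\lceil\frac2\gamma\ln\frac1\eta\Big\rceil,\qquad \delta=\frac1{12KJ},\qquad m=m(\delta),\qquad M=\Big\lceil\frac{2m}\eta\Big\rceil .$$
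The trainer can ignore extra samples, so we assume $m\ge4\ln(1/\delta)$. The system keeps a list $\mathcal E_k$ of provers for each level $1\le k\le K$. All lists start empty.

**Algorithm 1** (Prover–Conjecturer System)

1. For $k=1,\dots,K-1$, perform $J$ *rounds*, each consisting of two steps.
   - Draw $M$ independent uniform maps $P\in Q_k$ and run $\mathrm{Solve}(P)$ on each.
   - If at least $m$ of these $M$ calls missed, train a prover on the first $m$ missed statements and the proofs found for them. Add it to $\mathcal E_k$.
2. Draw uniform maps $P\in Q_K$ until Lemma 3.2 supplies $\rho$ with $P\circ\rho=\mathrm{id}$.
3. Run $\mathrm{Solve}(P)$, substitute $\rho$, and output the resulting proof of the target.

**Algorithm 2** ($\mathrm{Solve}(P)$, for $P\in Q_k$)

1. If $k=0$, then $P$ is a point $x$. If $\mathrm{Base}(x)=\bot$, stop the whole system and output $x$. Otherwise return the proof from $\mathrm{Base}$.
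2. Call each prover in $\mathcal E_k$ once on $[P]$. If some output passes the verifier, return it.
3. Otherwise this call *misses*. Draw a uniform affine bijection $\alpha$ of $\mathbb F^k$, form $P_0$ and $P_1$, and return the join of $\mathrm{Solve}(P_0)$ and $\mathrm{Solve}(P_1)$.

The training statements are those that the current provers fail to prove directly but that the system can prove by composition. This is our counterpart of the barely provable conjectures of [DM25].

### 4.3 Guarantee for Algorithm 1

**Theorem 4.1** (Analysis of Algorithm 1). *Suppose Assumptions 1–3 hold. Algorithm 1 outputs either a correct proof of $\forall x\,\varphi(x)$ or a point $x$ on which $\mathrm{Base}$ returned $\bot$. It makes at most $KJ=O(n^2\log n/\gamma)$ training runs, each on $m$ examples. With probability at least $2/3$, the number of calls to $\mathrm{Solve}$, including recursive calls, is at most*
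$$30(KJM+4)=O\big(m\,n^8\log n/\gamma\big).$$
*Each call uses at most $J$ prover calls and at most one call to $\mathrm{Base}$ or Join.*

In particular, if $\mathrm{Base}$ proves every instance, the output is a proof of the target. Restarting whenever the bound is exceeded makes the failure probability exponentially small in the number of restarts.

The proof is in Appendix B. Within a level, each round removes a $\gamma/2$ fraction of the remaining failure probability until it is at most $\eta$. The main issue is the cost of generating the training proofs, which the next theorem controls. In its application, $u_k(P)$ is the probability that $\mathrm{Solve}(P)$ misses, and $g_k(P)$ is the expected number of splits given that it does.

**Theorem 4.2** (Errors Do Not Compound). *Let $K\ge1$. For $0\le k<K$, let $u_k:Q_k\to[0,1]$ be arbitrary functions with $\mathbb E u_k\le 1/(32(K+1)^3)$. Define*
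$$g_0=1,\qquad g_{k+1}=1+2D(u_kg_k).$$
*Then $\mathbb E g_k\le2$ for every $0\le k\le K$.*

The functions $u_k$ may be chosen jointly by a computationally unbounded adversary. Individual values of $g_k$ can be exponentially large. The proof is in Appendix A.

## 5 Consequences and a Lower Bound

The proofs for this section are in Appendix C.

### 5.1 Theorem Hypergraphs of Arbitrary Depth

Consider $2^n$ theorems $\psi(x)$, indexed by $x\in\mathbb F^n$. Let $\prec$ be a strict order for which the formal system provides the induction principle. A *local derivation procedure* takes $x$ and returns premises $x_1,\dots,x_r$, with $r=0$ for an axiom. It also returns proofs that each $x_i\prec x$ and that $\psi(x_1),\dots,\psi(x_r)$ together imply $\psi(x)$. This is a directed analogue, with several premises, of the neighbor oracle in [CL26].

**Corollary 5.1** (Proving the Whole Hypergraph). *Suppose a local derivation procedure is given, and Assumptions 2 and 3 hold for*
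$$\varphi(x):=\big(\forall x'\prec x\ \psi(x')\big)\to\psi(x).$$
*Then, within the bounds of Theorem 4.1, self-play produces a proof of $\forall x\,\psi(x)$, and hence a prover for all $2^n$ theorems.*

The bounds do not depend on the depth or the connectivity of the hypergraph. It may be a single path of $2^n$ theorems, on which a conjecturer that advances one edge per round needs $2^n-1$ rounds to propose the last one.

### 5.2 Learning Proofs Is Equivalent to Finding Them

**Corollary 5.2** (Equivalence). *Let $\mathcal T$ be any family of predicates $\varphi$, each on at most $|\varphi|$ bits. Suppose that Assumption 3 holds, verification takes polynomial time, and $\mathrm{Base}$ proves every instance in time $\mathrm{poly}(|\varphi|)$. The following are equivalent.*

*(a) A randomized polynomial-time algorithm, given $\varphi\in\mathcal T$, finds a proof of $\forall x\,\varphi(x)$ with probability at least $2/3$.*

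*(b) A trainer, running in time polynomial in $|\varphi|$, $\log(1/\delta)$ and the length of its examples, satisfies Assumption 2 for every $\varphi\in\mathcal T$. Here $1/\gamma\le\mathrm{poly}(|\varphi|)$, and both $m(\delta)$ and the running time of the returned provers are at most $\mathrm{poly}(|\varphi|,\log(1/\delta))$.*

In (b), the trainer is handed solved examples from the distribution on which it is tested, and it need only succeed on an inverse-polynomial fraction. In (a), there are no examples and every target must be proved.

### 5.3 Many Rounds Are Necessary

Call an algorithm *black-box* if it treats proofs as opaque tokens, trains only on statements it has proved, and obtains proofs only from $\mathrm{Base}$, the two inference rules and trained provers. Algorithm 1 is black-box.

**Proposition 5.3** (Round Lower Bound). *Fix $\gamma\in(0,1)$. Suppose a black-box algorithm makes at most $t$ training runs and at most $q\ge1$ calls to $\mathrm{Base}$, which proves every instance. Suppose it proves the target with probability at least $2/3$ for every trainer satisfying Assumption 2 with $m(\delta)=\lceil\ln(1/\delta)/(1-\gamma)\rceil$. Then*
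$$(t+1)\lceil\log_2(3q)\rceil>n .$$

Thus polynomial cost requires $\Omega(n/\log n)$ training runs, and a single batch of synthetic data requires exponential cost.

## 6 Conclusion and Limitations

We have shown that self-play turns weak in-distribution learning into a proof of a specified theorem, at a cost polylogarithmic in the number of cases. The result gives diversity of conjectures a concrete role. Random quadratic restrictions prevent the prover's errors from lining up along a derivation.

Theorem 4.1 is a reduction, and it does not show that any particular neural network satisfies Assumption 2. That assumption has real content. The trainer receives proofs assembled from several pieces and must return a prover of bounded cost, so it has to shorten arguments as well as generalize them. If it held with polynomial resources for every Boolean circuit $\varphi$, Algorithm 1 would find counterexamples in randomized polynomial time, giving $\mathsf{NP}=\mathsf{RP}$. It should therefore be read as a property of a trainer on a particular domain.

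The exponents are not optimized, and a gap remains between $\tilde\Omega(n)$ and $\tilde O(n^2)$ rounds. We do not know whether affine maps can replace quadratic ones. Finally, Corollary 5.1 needs a known induction order, and it would be interesting to have the conjecturer discover one.

## Appendix A: Proof of Theorem 4.2

### A.1 Preliminary Lemmas

Every function $h:Q_k\to\mathbb R$ has an orthonormal Fourier expansion
$$h(P)=\sum_\xi\hat h(\xi)(-1)^{\xi(P)},$$
where $\xi$ ranges over the linear functionals $Q_k\to\mathbb F$.

Call $\xi$ a *point* functional if $\xi(P)=\langle c,P(y)\rangle$ for some $c\ne0$ and some $y\in\mathbb F^k$. By Lemma 3.1(b), different pairs $(c,y)$ give different nonzero functionals. Call $\xi$ *spread* if it is neither zero nor a point functional. The three types give an orthogonal decomposition
$$h=\mathbb Eh+h^{\rm pt}+h^{\rm sp}.$$

A functional $\zeta$ on $Q_{k+1}$ *factors through* $\iota\in I_k$ if there is a functional $\xi$ on $Q_k$ with $\zeta(P)=\xi(P\circ\iota)$ for all $P$. The map $P\mapsto P\circ\iota$ is onto, so $\xi$ is unique. We write $\xi=\zeta_\iota$.

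**Lemma A.1.** *If $\zeta$ factors through $\iota$, then $\zeta$ and $\zeta_\iota$ have the same type. For uniform $\iota$, the probability that $\zeta$ factors through $\iota$ is $1/2$ if $\zeta$ is a point functional, and at most $1/4$ if $\zeta$ is spread.*

*Proof.* Let $Z$ be the set of affine functions $\ell:\mathbb F^{k+1}\to\mathbb F$ such that
$$\zeta(\ell\cdot A)=0\quad\text{for every affine map }A:\mathbb F^{k+1}\to\mathbb F^n .$$
This is a subspace of the $(k+2)$-dimensional space of affine functions. If $\zeta$ factors through $\iota$, then $\ell_\iota\in Z$, because $(\ell_\iota A)\circ\iota=0$.

Suppose $\zeta(P)=\langle c,P(y)\rangle$ with $c\neq 0$. Taking $A$ constant shows that $\ell_\iota\in Z$ forces $\ell_\iota(y)=0$. Hence $\zeta$ factors through $\iota$ exactly when $y$ lies in the image of $\iota$. This has probability $1/2$, and then $\zeta_\iota$ is a point functional. Conversely, if $\zeta_\iota$ is a point functional then so is $\zeta$, and $\zeta=0$ exactly when $\zeta_\iota=0$. So the types agree.

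Now let $\zeta$ be spread. We claim that $Z$ has codimension at least two. If not, $Z$ contains the kernel of a nonzero linear form $\lambda$ on the space of affine functions. There are two cases.

- *Case $\lambda(1)=1$.* Then $\lambda$ is evaluation at a point. Translate coordinates so that this point is the origin. Now $Z$ contains every coordinate function, so $\zeta$ vanishes on every nonconstant monomial with a coefficient in $\mathbb F^n$. Thus $\zeta(P)$ depends only on $P(0)$, and $\zeta$ is zero or a point functional.
- *Case $\lambda(1)=0$.* Then $\lambda(\ell)=\ell(v)+\ell(0)$ for some $v\ne0$. Choose coordinates in which $v$ is the first basis vector. Now $Z$ contains $1,y_2,\dots,y_{k+1}$. Every multilinear monomial of degree at most two is the product of one of these with an affine function. Thus $\zeta=0$.

Both cases contradict the assumption that $\zeta$ is spread. Therefore $Z$ has at most $2^k-1$ nonzero elements, and
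$$\Pr_\iota[\ell_\iota\in Z]\le\frac{2^k-1}{2^{k+2}-2}\le\frac14 .\qquad\blacksquare$$

**Lemma A.2** (Contraction). *For every $h:Q_k\to\mathbb R$, we have $\mathbb E\,Dh=\mathbb Eh$ and*
$$\operatorname{Var}(Dh)\le\tfrac12\|h^{\rm pt}\|_2^2+\tfrac14\|h^{\rm sp}\|_2^2 .$$

*Proof.* The first claim follows from Lemma 3.1(a). Put $a(\zeta,\iota)=\hat h(\zeta_\iota)$ if $\zeta$ factors through $\iota$, and $a(\zeta,\iota)=0$ otherwise. Then $\widehat{Dh}(\zeta)=\mathbb E_\iota\,a(\zeta,\iota)$. By Cauchy–Schwarz,
$$\widehat{Dh}(\zeta)^2\le\Pr_\iota[\zeta\text{ factors through }\iota]\cdot\mathbb E_\iota\,a(\zeta,\iota)^2 .$$
For fixed $\iota$, the map $\zeta\mapsto\zeta_\iota$ is a type-preserving bijection from the functionals that factor through $\iota$ to all functionals on $Q_k$. So the sum of $a(\zeta,\iota)^2$ over point functionals $\zeta$ is $\|h^{\rm pt}\|_2^2$, and the sum over spread ones is $\|h^{\rm sp}\|_2^2$. Sum the displayed inequality over $\zeta\ne0$ and apply Lemma A.1. $\blacksquare$

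For a nonnegative function $h$ on $Q_k$, define its largest one-point conditional mean by
$$U(h)=\max_{y\in\mathbb F^k,\ x\in\mathbb F^n}\mathbb E\big[h(P)\mid P(y)=x\big].$$

**Lemma A.3** (An Instance Enters Only One Half). *If $h\ge0$, then $U(2Dh)\le U(h)+\mathbb Eh$.*

*Proof.* For a uniform affine bijection $\alpha$ of $\mathbb F^{k+1}$, each of the maps $\iota_b=\alpha(\cdot,b)$ is uniform in $I_k$. Hence
$$2Dh(P)=\mathbb E_\alpha\big[h(P\circ\iota_0)+h(P\circ\iota_1)\big].$$
Fix $\alpha$, $y$ and $x$, and condition on $P(y)=x$. The point $y$ lies in the image of exactly one of the two maps, say $y=\iota_b(z)$.

By Lemma 3.1(a), $P\circ\iota_b$ is uniform subject to taking the value $x$ at $z$. Its term therefore has mean at most $U(h)$. By the same lemma, $P\circ\iota_{1-b}$ is uniform, so its term has mean $\mathbb Eh$. Averaging over $\alpha$ completes the proof. $\blacksquare$

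**Lemma A.4** (The Point Part Is Small). *Let $h=ug$, where $0\le u\le1$, $\mathbb Eu\le\eta$ and $g\ge0$. If $U(g)\le\sigma$ and $\|g\|_2\le\sigma$, then*
$$\|h^{\rm pt}\|_2^2\le(4\eta)^{1/3}\sigma^2 .$$

*Proof.* Write $\omega=\|h^{\rm pt}\|_2$, so that $\omega\le\|h\|_2\le\sigma$. The characters of the point functionals at $y$ span the mean-zero functions of $P(y)$. Consequently
$$h^{\rm pt}=\sum_{y\in\mathbb F^k}W_y,\qquad W_y=\mathbb E[h\mid P(y)]-\mathbb Eh .$$
Since $0\le h\le g$, both terms defining $W_y$ lie in $[0,\sigma]$, so $|W_y|\le\sigma$. The $W_y$ have mean zero and are four-wise independent by Lemma 3.1(b). Expanding the fourth power gives
$$\|h^{\rm pt}\|_4^4\le3\Big(\sum_y\mathbb EW_y^2\Big)^2+\sum_y\mathbb EW_y^4\le3\omega^4+\sigma^2\omega^2\le4\sigma^2\omega^2 .$$
Hölder's inequality with exponents $4,2,4$ now yields
$$\omega^2=\mathbb E\big[u\,g\,h^{\rm pt}\big]\le\|u\|_4\,\|g\|_2\,\|h^{\rm pt}\|_4\le\eta^{1/4}\,\sigma\,(4\sigma^2\omega^2)^{1/4}.$$
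Taking fourth powers gives $\omega^6\le4\eta\sigma^6$. $\blacksquare$

### A.2 Proof of Theorem 4.2

Put $L=K+1\ge2$ and $\eta=1/(32L^3)$. All the $g_k$ are nonnegative. We prove by induction on $k\le K$ that
$$\mathbb Eg_k\le2,\qquad U(g_k)\le2(k+1),\qquad\|g_k\|_2^2\le4L(k+1).$$
These bounds hold for $g_0=1$. Assume them for some $k<K$. Let $h=u_kg_k$ and $\sigma=2L$, so that $U(g_k)\le\sigma$ and $\|g_k\|_2\le\sigma$.

*The mean.* By Cauchy–Schwarz,
$$\mathbb Eh\le\|u_k\|_2\,\|g_k\|_2\le\sqrt\eta\,\sigma=(8L)^{-1/2}\le\tfrac12 .$$
Hence $\mathbb Eg_{k+1}=1+2\,\mathbb Eh\le2$.

*The conditional means.* By Lemma A.3 and $h\le g_k$,
$$U(g_{k+1})\le1+U(g_k)+\mathbb Eh\le2(k+2).$$

*The second moment.* Lemma A.4 gives $\|h^{\rm pt}\|_2^2\le(2L)^{-1}\cdot4L^2=2L$. By Lemma A.2,
$$
\begin{aligned}
\|g_{k+1}\|_2^2&=(\mathbb Eg_{k+1})^2+4\operatorname{Var}(Dh)\\
&\le4+2\|h^{\rm pt}\|_2^2+\|h^{\rm sp}\|_2^2\\
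&\le4+\|h^{\rm pt}\|_2^2+\|h\|_2^2\\
&\le4+2L+\|g_k\|_2^2\\
&\le4L(k+2).
\end{aligned}
$$
This completes the induction. $\blacksquare$

## Appendix B: Proof of Theorem 4.1

Every proof returned by $\mathrm{Solve}$ comes from $\mathrm{Base}$, has passed the verifier, or is a join of correct proofs. So the output is as claimed. The bound on training runs is immediate. It remains to bound the number of calls.

For $k\ge1$, let
$$u_k(P)=\prod_{f\in\mathcal E_k}\big(1-\operatorname{succ}([P],f)\big)$$
be the current probability that $\mathrm{Solve}(P)$ misses, and set $u_0=0$. Each $u_k$ can only decrease during the run. It is fixed once level $k$ is finished.

**Progress within a level.** Consider a round at level $k$, condition on the past, and let $\mu=\mathbb Eu_k$ at its start. Call the round *bad* if $\mu>\eta$, the system does not stop during the round, and afterwards $\mathbb Eu_k>(1-\gamma/2)\mu$. We show that this has probability at most $2\delta$.

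Assume $\mu>\eta$. For the analysis, run all $M$ calls to completion, and give a call the result $\bot$ if it meets a failure of $\mathrm{Base}$. The calls are independent and identically distributed, and each misses with probability $\mu$. Since $M\mu\ge2m$, the Chernoff bound shows that fewer than $m$ of them miss with probability at most $e^{-m/4}\le\delta$.

Condition on the set of calls that miss, and suppose it has at least $m$ elements. The first $m$ missed pairs (statement, result) are independent samples from a distribution $\Lambda$, under which $P$ has density $u_k/\mu$. There are two cases.

- If $\Lambda$ gives the result $\bot$ probability more than $1/2$, the system continues with probability at most $2^{-m}\le\delta$.
- Otherwise let $\Lambda'$ be $\Lambda$ conditioned on the result being a proof, so that $\Lambda\ge\Lambda'/2$. Given that none of the $m$ results is $\bot$, the pairs are independent samples from $\Lambda'$. By Assumption 2, except with probability $\delta$, a prover $f$ trained on them satisfies $\mathbb E_\Lambda\operatorname{succ}([P],f)\ge\gamma/2$. Adding it to $\mathcal E_k$ changes the mean of $u_k$ to
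$$\mathbb E\big[u_k(P)\,(1-\operatorname{succ}([P],f))\big]\le(1-\gamma/2)\mu .$$

This proves the claim. By a union bound, some round is bad with probability at most $2KJ\delta=1/6$. If no round is bad, every finished level satisfies
$$\mathbb Eu_k\le\max\{\eta,(1-\gamma/2)^J\}=\eta .$$

**Cost of the recursion.** Let $h_k(P)$ be the expected number of misses in the recursion tree of $\mathrm{Solve}(P)$. We ignore early stopping, which only reduces the cost. Then
$$h_0=0,\qquad h_{k+1}=u_{k+1}\,(1+2Dh_k).$$
In the notation of Theorem 4.2, this says that $h_k=u_kg_k\le g_k$.

Call an invocation of $\mathrm{Solve}$ by Algorithm 1 at level $k$ *regular* if $\mathbb Eu_j\le\eta$ for all $j<k$. Regularity is determined before its argument is drawn. The function $g_k$ depends only on $u_0,\dots,u_{k-1}$, so Theorem 4.2 gives $\mathbb Eg_k\le2$ for a regular invocation.

A recursion tree with $a$ misses contains $1+2a$ calls. Each regular invocation in step 1 therefore makes at most $5$ calls in expectation. The argument in step 3 is uniform conditioned on an event of probability more than $1/4$, so a regular invocation there makes at most $20$ calls in expectation.

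The expected total over all regular invocations is thus at most $5(KJM+4)$. By Markov's inequality, it exceeds $30(KJM+4)$ with probability at most $1/6$. If no round is bad, every invocation is regular. The two failure probabilities sum to at most $1/3$. $\blacksquare$

## Appendix C: Proofs for Section 5

**Proof of Corollary 5.1.** Implement $\mathrm{Base}(x)$ with one call to the local derivation procedure. Assume $\forall x'\prec x\ \psi(x')$, instantiate it at $x_1,\dots,x_r$, and apply the supplied implication. This proves $\varphi(x)$ for every $x$. Theorem 4.1 gives a proof of $\forall x\,\varphi(x)$. The induction principle turns it into a proof of $\forall x\,\psi(x)$, from which each $\psi(x)$ follows by instantiation. $\blacksquare$

**Proof of Corollary 5.2.** Assume (b). Run Algorithm 1, abandoning the run if it exceeds the bound of Theorem 4.1 or if step 2 takes more than ten draws. All parameters are polynomial in $|\varphi|$.

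Every proof in the run is assembled from polynomially many outputs of $\mathrm{Base}$ and of trained provers. These outputs have lengths bounded by a fixed polynomial that does not depend on the level. By Assumption 3, all proofs have polynomial length, so the run takes polynomial time. It succeeds with probability at least $2/3-(3/4)^{10}>1/2$. Two independent runs give (a).

Assume (a). The trainer ignores its examples, runs the algorithm of (a) $O(\log(2/\delta))$ times, and keeps a proof that passes the verifier. It returns the prover that answers $[P]$ by substituting $P$ into this proof of $[\mathrm{id}]$. This satisfies Assumption 2 with $\gamma=1$. $\blacksquare$

**Proof of Proposition 5.3.** Choose a uniform secret $w\in\mathbb F^n$. The *rank* of $x$ is the length of the longest common prefix of $x$ and $w$. The rank of $[P]$ is the largest rank in the image of $P$, so the target has rank $n$.

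Let $f_j$ be the prover that proves exactly the statements of rank at most $j$. The trainer returns $f_j$, where $j$ is the largest rank among its examples. To check Assumption 2, let $j^*$ be the least $j$ with $\Pr_\Lambda[\text{rank}\le j]\ge\gamma$. The trainer fails only if every example has rank below $j^*$, which has probability at most $\gamma^{m(\delta)}\le\delta$.

Neither the inference rules nor the trained provers can increase the largest rank of a proved statement. Only calls to $\mathrm{Base}$ can.

Put $b=\lceil\log_2(3q)\rceil$ and suppose that $(t+1)b\le n$. Let *phase $i$* be the part of the run after exactly $i$ training runs. Consider a modified run in which the $i$th training run returns $f_{\min(j,\,ib-1)}$ instead of $f_j$, with the limits $t$ and $q$ still enforced. Everything up to the end of phase $i$ is then determined by the algorithm's coins and the first $ib$ bits of $w$.

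Call a query to $\mathrm{Base}$ in phase $i$ *lucky* if its rank is at least $(i+1)b$. Given the coins and the first $ib$ bits of $w$, each such query is lucky with probability at most $2^{-b}$. Hence a lucky query occurs with probability at most $q2^{-b}\le1/3$.

If no query is lucky, all examples in the $i$th training run have rank at most $ib-1$, so the modified run coincides with the true one. In that case every proved statement has rank below $(t+1)b\le n$, and the target is not proved. The success probability is therefore at most $1/3$ on average over $w$, and hence for some fixed $w$. This is a contradiction. $\blacksquare$

## Appendix D: Auxiliary Lemmas

**Proof of Lemma 3.1.** A surjective linear map sends the uniform distribution to the uniform distribution, so it suffices to check surjectivity.

(a) The map $P\mapsto P\circ\iota$ is onto because $\iota$ has an affine left inverse. If $y$ is outside the image of $\iota$, adding $c\,\ell_\iota$ to $P$ leaves $P\circ\iota$ unchanged and adds $c$ to $P(y)$. Thus $P\mapsto(P\circ\iota,P(y))$ is onto as well.

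(b) Any three distinct points of $\mathbb F^k$ are affinely independent. So, given one point and at most two others, some affine function equals $1$ at the first and $0$ at the others. A product of two such functions does the same for at most three others. Linear combinations of these products, with coefficients in $\mathbb F^n$, realize any prescribed values at four or fewer points. $\blacksquare$

**Proof of Lemma 3.2.** Write $P(y)=c+Ay+S(y)$, where $S$ collects the multilinear monomials of degree two. For uniform $P$, the matrix $A$ is uniform and independent of $S$. The map
$$B(v,v')=P(v+v')+P(v)+P(v')+P(0)$$
is symmetric and bilinear, and depends only on $S$.

Using only $S$, choose linearly independent vectors $v_1,\dots,v_n\in\mathbb F^{n^2}$ with $B(v_i,v_j)=0$ for $i<j$. Gaussian elimination finds them one at a time. Indeed, the conditions on $v_j$ define a subspace of dimension at least $n^2-n(j-1)\ge n$, while the earlier vectors span only $j-1<n$ dimensions.

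On their span, $P$ is affine:
$$P\Big(\sum_iz_iv_i\Big)=c+Hz,$$
where the $i$th column of $H$ is $Av_i+S(v_i)$. Given $S$, these columns are independent and uniform. So $H$ is invertible with probability $\prod_{i=1}^n(1-2^{-i})>1/4$. In that case,
$$\rho(x)=\sum_i\big(H^{-1}(x+c)\big)_i\,v_i$$
is affine and satisfies $P(\rho(x))=x$. $\blacksquare$
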